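\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,algorithm,algorithmic,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\KK}{\mathbb{K}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\tA}{\tilde{A}}
\newcommand{\Reg}{\texttt{Regret}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}

\begin{document}
\title{The Optimal Constant in Logarithmic Regret for Online Control}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the control of a known linear system with stochastic noise and adversarial strongly convex costs, for which Agarwal, Hazan and Singh proved a regret bound of $O(\log^7T)$. Later work reached $O(\log T)$, with coefficients that depend on the dimension or on stability margins.

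We determine the leading term. For curvature $\alpha$ and gradient scale $G$, an efficient algorithm has regret $\tau\frac{G^2}{2\alpha}\log T+O(1)$, where $\tau$ is an explicit number computed from the Riccati equation of the plant. For every stabilizable plant, no algorithm improves this coefficient in the worst case over exogenous signals to be tracked. The optimal algorithm follows the leader with a \emph{negative} switching cost.
\end{abstract}

\section{Introduction}

In online convex optimization, logarithmic regret is understood down to its constant. For $\alpha$-strongly convex losses with gradients of norm $G$, gradient descent has regret $\frac{G^2}{2\alpha}\log T+O(1)$ \cite{hak}, and no algorithm does better \cite{abrt}.

In control, the constant has remained unknown. Agarwal, Hazan and Singh \cite{ahs} obtained poly-logarithmic regret for noisy linear systems, and subsequent work reduced the power of the logarithm to one. These results leave a basic question: by what factor does a given dynamical system multiply the regret?

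There is an obstacle on each side. The usual upper bound charges every change of policy for the transient it causes. But the cost of a transient has a sign, and a controller may profit from it. A lower bound, in turn, needs costs that are correlated in time if it is to exceed the memoryless value. But a controller that can predict the costs may beat every fixed policy by an amount linear in $T$.

In this paper we give matching upper and lower bounds. The factor is a quantity $\tau(A,B)$ that we call the \emph{effective delay} of the plant.

\begin{center}
\begin{tabular}{|c|c|c|c|}
\hline
Reference & Noise & Regret & Costs\\
\hline\hline
\cite{ahs} & stochastic & $O(\log^7T)$ & strongly convex\\ \hline
\cite{it} & stochastic & $O(\log^{5.5}T)$ & strongly convex\\ \hline
\cite{sim} & adversarial & $\mathrm{poly}(\log T)$ & strongly convex\\ \hline
\cite{agl} & stochastic & $O(\log T)$ & quadratic\\ \hline
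\cite{xu} & adversarial & $O(d_xd_u\log T)$ & strongly convex\\ \hline
\textbf{here} & stochastic & $\tau\frac{G^2}{2\alpha}\log T+O(1)$, \textbf{sharp coefficient} & strongly convex\\ \hline
\end{tabular}
\end{center}

\subsection{Our Results}

We consider a plant with state $x_t$ and action $u_t$, together with an exogenous signal $\xi_t$, which may be absent:
\begin{equation}\label{eq:lds}
x_{t+1}=Ax_t+Bu_t+w_t,\qquad \xi_{t+1}=A_0\xi_t+w'_t .
\end{equation}
The pair is a linear dynamical system of the kind studied in \cite{ahs}. Let $P$ solve the Riccati equation of $(A,B)$ for the cost $\|x\|^2+\|u\|^2$. The effective delay is
\begin{equation}\label{eq:tau}
\tau=1+\max\left\{\frac{x^*Px}{\|x\|^2+\|u\|^2}\;:\;(x,u)\neq0\text{ complex},\ Ax+Bu=\zeta x\text{ for some }|\zeta|=1\right\}.
\end{equation}
The ratio compares the least squared error incurred in joining a steady oscillation with the energy of one step of that oscillation. We prove three things.
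\begin{enumerate}
\item One algorithm has regret $\tau\frac{G^2}{2\alpha}\log T+O(1)$ (Theorem~\ref{thm:upper}). The coefficient has no further dependence on the dimension, the noise covariance, the signal, or the stability of the comparators.
\item For every stabilizable plant, there are signals that force any algorithm arbitrarily close to this coefficient, already with quadratic costs (Theorem~\ref{thm:lower}).
\item For well-conditioned quadratic costs, noise of size $W$ and stability margin $\gamma$, the worst-case coefficient is $\Theta(W^2/\gamma^2)$. A scalar system with no exogenous signal attains it (Theorem~\ref{thm:scalar}).
\end{enumerate}

\begin{center}
\begin{tabular}{|c|c|}
\hline
Plant & Effective delay $\tau$\\
\hline\hline
$B=0$, $A$ stable (actions have no memory) & $1$\\ \hline
$A=0$, $B=1$ & $3/2$\\ \hline
$A=1$, $B=b\ne0$ & $3/2+\sqrt{1/4+1/b^2}$\\ \hline
$A=1-\gamma$, $B=\gamma^{3/2}$, $0<\gamma<1$ & at most $2$\\ \hline
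\end{tabular}
\end{center}

The last row shows that $\tau$ can be far smaller than the mixing time and the total size of a transient. There $P\le1/\gamma$, and steady oscillations satisfy $|x|^2\le\gamma|u|^2$, so $\tau\le2$. The equilibrium of unit norm has $x=\sqrt{\gamma/(1+\gamma)}$. Any noiseless path from this state to zero has $\sum_k(\gamma x_k-\gamma^{3/2}u_k)=x$, and hence $\sum_k\|(x_k,u_k)\|\ge1/(2\sqrt\gamma)$.

\subsection{Related Work}

Control with adversarial quadratic costs was studied in \cite{abk,cohen}. Disturbance-action policies were introduced to online control in \cite{abhks}, and analyzed there and in \cite{ahs} through online learning with memory \cite{anava}. Poly-logarithmic regret was extended to partial observation \cite{ssh}, adversarial noise \cite{fs,sim}, and unbounded or degenerate noise \cite{it}. Akbari, Gharesifard and Linder \cite{agl} obtain $O(\log T)$ for quadratic costs, under a boundedness condition on their iterates.

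Besides \cite{ahs}, the closest work is that of Xu \cite{xu}. It obtains $O(d_xd_u\log T)$ under adversarial noise, by an algorithm that need not be efficient. It prices a change of policy by the total size of its transient, and shows for Lipschitz costs that this is tight up to a system-dependent factor. Kumar, Dean and Kleinberg \cite{kdk} give worst-case bounds, tight in order, for convex losses with unbounded memory. We know of no earlier determination of the leading constant for a general plant. The memoryless constant is due to \cite{tw,abrt}.

We borrow several tools. Measuring policies by the expected Gram matrix of the Jacobian is the natural gradient idea of \cite{ahs}. The Riccati identity is classical \cite{zdg}, and Foster and Simchowitz \cite{fs} use Riccati structure to avoid movement costs when the cost is a fixed quadratic. Our potential includes a storage function in the sense of \cite{willems}. The lower bound combines coins of random bias, as in \cite{vovk}, with telescoping costs, as in reward shaping \cite{ng}. The new ingredients are the formula \eqref{eq:tau}, the negative switching cost that attains it, and the adversary that matches it.

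\section{Problem Setting}

Write $z=(x,u)\in\reals^{d_x+d_u}$ and $\omega_t=(w_t,w'_t)$. The system \eqref{eq:lds} starts at $x_1=0$, $\xi_1=0$. The costs are fixed before the game. In round $t$ the algorithm $\A$ observes $(x_t,\xi_t)$, chooses $u_t$, and then learns the function $c_t$. Its total cost is
\[J_T(\A)=\E\sum_{t=1}^Tc_t(z_t,\xi_t),\]
where the expectation covers the noise and any internal randomness.

\paragraph{Assumptions.} As in \cite{ahs}, the dynamics are known and the algorithm can evaluate expectations over the noise.

\begin{assumption}\label{as:noise}
The pair $(A,B)$ is stabilizable and $A_0$ has spectral radius less than one. The $\omega_t$ are i.i.d.\ with mean zero, covariance $\Sigma\succ0$ and $\|\omega_t\|\le W$.
\end{assumption}

\begin{assumption}\label{as:cost}
We have $c_t(z,\xi)=\frac\alpha2\|z\|^2+h_t(z,\xi)$, where $h_t$ is continuous, convex in $z$, and
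\[\|\nabla h_t(z,\xi)\|^2\le G_t(\xi)^2+\beta^2\|z\|^2,\qquad \E\,G_t(\xi_t)^2\le G^2 .\]
Here $\nabla$ denotes the subgradient in $z$ of least norm.
\end{assumption}

Every $\alpha$-strongly convex cost has this form for a convex $h_t$. The gradient condition covers all costs whose gradients grow at most linearly. In particular, it covers those of \cite{ahs}, when their gradient bound is read as holding at every radius at least one. The case $\beta=0$ includes the tracking costs $\frac\alpha2\|z-\phi_t(\xi)\|^2$ with $\alpha^2\E\|\phi_t(\xi_t)\|^2\le G^2$.

\begin{definition}[Strong Stability \cite{cohen,ahs}]
Let $\kappa\ge1$ and $0<\gamma<1$. A controller $u=-K(x,\xi)$ is $(\kappa,\gamma)$-strongly stable if the closed-loop matrix of \eqref{eq:lds} can be written as $A_K=Q\Lambda Q^{-1}$ with $\|\Lambda\|\le1-\gamma$ and $\|K\|,\|Q\|,\|Q^{-1}\|\le\kappa$. It is diagonal strongly stable if $\Lambda$ can be taken complex diagonal.
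\end{definition}

\paragraph{Regret Formulation.} Let $\K$ be the set of $(\kappa,\gamma)$-strongly stable controllers, assumed nonempty, and let
\[\Reg=J_T(\A)-\inf_{K\in\K}J_T(K).\]
Let $D^2$ be an upper bound on $\lim_t\E\|z^K_t\|^2$ over $K\in\K$, where $z^K$ is the trajectory of $K$. Since $\|A_K^i\|\le\kappa^2(1-\gamma)^i$, one may take $D^2=2\kappa^6W^2/\gamma$. The notation $O(1)$ denotes a quantity bounded in terms of the system and the parameters above, independently of $T\ge2$, the algorithm and the cost sequence.

\section{Preliminaries}

\paragraph{Notation.} We write $\|x\|_P^2=x^\top Px$, and logarithms are natural. We use the following consequence of summation by parts:
\begin{equation}\label{eq:abel}
\sum_{s\le t}a_s\le\sum_{s\le t}a'_s\ \text{ for all }t\le T\qquad\Longrightarrow\qquad\sum_{s\le T}\frac{a_s}s\le\sum_{s\le T}\frac{a'_s}s .
\end{equation}

\subsection{The Riccati Identity}

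For stabilizable $(A,B)$ there is a unique $P\succ0$ with
\[P=I+A^\top PA-\KK^\top R\,\KK,\qquad\text{where } R=I+B^\top PB,\quad \KK=R^{-1}B^\top PA .\]
The matrix $\tA=A-B\KK$ has spectral radius less than one, and $x^\top Px$ is the least value of $\sum_t\|z_t\|^2$ over noiseless trajectories starting at $x$ \cite{zdg}. Define matrices $S,F,L$ by
\[Sz=x,\qquad Fz=Ax+Bu,\qquad Lz=u+\KK x .\]
Then $F=\tA S+BL$, and expanding the blocks gives
\begin{equation}\label{eq:ric}
I+F^\top PF-S^\top PS=L^\top RL .
\end{equation}
Put $D_0^2=\E\|w_t\|_P^2$. If $z_s$ is independent of $w_s$, then $\E\|x_{s+1}\|_P^2=\E\|Fz_s\|_P^2+D_0^2$. Every such square-integrable trajectory therefore satisfies
\begin{equation}\label{eq:energy}
\sum_{s\le t}\E\|z_s\|^2+\E\|x_{t+1}\|_P^2=tD_0^2+\sum_{s\le t}\E\|Lz_s\|_R^2 .
\end{equation}
A steady oscillation in \eqref{eq:tau} has $\zeta x=\tA x+BLz$ and, by \eqref{eq:ric}, $\|z\|=\|R^{1/2}Lz\|$. Thus $\tau$ can be computed as an $H_\infty$ norm:
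\[\tau=1+\max_{|\zeta|=1}\|P^{1/2}(\zeta I-\tA)^{-1}BR^{-1/2}\|^2 .\]

\subsection{Reference Policy Class}

A disturbance-action policy $M=(M^{[1]},\dots,M^{[H]})$ plays
\[u_t=-\KK x_t+v_t(M),\qquad v_t(M)=\sum_{i=1}^HM^{[i]}\omega_{t-i}.\]
Here the $\omega_s$ with $s\le0$ are independent fictitious samples of the noise, of which the algorithm needs only $H$. We use the particular gain $\KK$ above, whereas \cite{ahs} allows any diagonal strongly stable gain. Let $z^0_t=(x_t^0,-\KK x_t^0)$ be the trajectory of $M=0$. Define
\[\|M\|^2=\E\|v_t(M)\|_R^2=\sum_{i=1}^H\tr\big(M^{[i]\top}RM^{[i]}\Sigma\big),\qquad \M=\{M:\|M\|^2\le D^2-D_0^2\}.\]

\subsection{Surrogate State and Surrogate Cost}

The stationary response to $v_t(M)$ is
\[y_t(M)=\sum_{k\ge1}\tA^{k-1}Bv_{t-k}(M),\qquad n_t(M)=\big(y_t(M),\,v_t(M)-\KK y_t(M)\big).\]
It satisfies $Ln_t=v_t$ and $Fn_t=Sn_{t+1}=y_{t+1}$.

\begin{lemma}\label{lem:gram}
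For every $M$, we have $\E\|n_t(M)\|^2=\|M\|^2$ and $\E\|y_t(M)\|_P^2\le(\tau-1)\|M\|^2$.
\end{lemma}
\begin{proof}
The equality follows from \eqref{eq:ric} and stationarity. For the inequality, write $n_t(M)=\sum_{k\ge1}N_k\omega_{t-k}$, so that $SN_1=0$ and $FN_k=SN_{k+1}$. The function $N(\zeta)=\sum_kN_k\Sigma^{1/2}\zeta^{-k}$ satisfies $FN(\zeta)=\zeta SN(\zeta)$ on the unit circle. Applying \eqref{eq:tau} to each column gives $\|P^{1/2}SN(\zeta)\|_{\rm F}^2\le(\tau-1)\|N(\zeta)\|_{\rm F}^2$. Integrate over the circle and apply Parseval's identity.
\end{proof}

The core lemma of \cite{ahs} is a lower bound on the Gram matrix of the Jacobian. The equality above says that, for this choice of gain, the stationary Gram matrix is exactly $I_H\otimes R\otimes\Sigma$.

For the trajectory $z_t$ of our algorithm, set $d_t=z_t-z_t^0$, $e_t=x_t-x_t^0$ and $q_t=\nabla h_t(z_t,\xi_t)$. Then $e_1=0$, $Sd_t=e_t$ and $Fd_t=e_{t+1}$. The surrogate costs of the algorithm and of a policy are
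\[\ell_t=\E\Big[\frac\alpha2\|d_t\|^2+\ip{q_t}{d_t}\Big],\qquad f_t(M)=\frac\alpha2\|M\|^2+\E\ip{q_t}{n_t(M)} .\]

\subsection{Coins of Unknown Bias}

\begin{lemma}\label{lem:coin}
Let $0<\delta<1$, and let $\theta$ have density $\delta^{-1}\cos^2(\pi\theta/2\delta)$ on $[-\delta,\delta]$. Given $\theta$, let $b_1,b_2,\ldots\in\{\pm1\}$ be i.i.d.\ with mean $\theta$. Put $\hat\theta_i=\E[\theta\mid b_{<i}]$, $\nu_i=b_i-\hat\theta_i$ and $\sigma_i^2=\E(\theta-\hat\theta_i)^2$. Then
\[|\nu_i|\le1+\delta,\qquad\E[\nu_i\mid b_{<i}]=0,\qquad\E[\nu_i\theta]=\sigma_i^2,\qquad\sum_{i\le m}\sigma_i^2\ge(1-\delta^2)\log m-O_\delta(1).\]
\end{lemma}
\begin{proof}
The first three claims follow from $|\hat\theta_i|\le\delta$ and $\E[\nu_i\mid\theta,b_{<i}]=\theta-\hat\theta_i$. For the last we use the van Trees inequality \cite{gl}. For a smooth prior that vanishes at the endpoints and has Fisher information $I_0$, any estimator based on $k$ observations with information $I(\theta)$ each has mean squared error at least $(k\,\E I(\theta)+I_0)^{-1}$. Here $k=i-1$, $I_0=\pi^2/\delta^2$ and $I(\theta)=1/(1-\theta^2)\le1/(1-\delta^2)$.
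\end{proof}

\section{Algorithm \& Statement of Results}

\begin{algorithm}[h]
\caption{Follow the Leader with a Negative Switching Cost}\label{alg}
\begin{algorithmic}[1]
\STATE Set $H=\lceil\gamma^{-1}\log T\rceil$, $t_0=1+\|F^\top PF\|$ and $\rho_t=\alpha(t-1+t_0)/\tau$.
\FOR{$t=1,\dots,T$}
\STATE Compute
\[M_t=\mathop{\rm argmin}_{M\in\M}\ \sum_{s<t}f_s(M)+\frac{\alpha t_0}2\|M\|^2-\frac{\rho_t}2\,\E\|e_t-y_t(M)\|_P^2 .\]
\STATE Play $u_t=-\KK x_t+v_t(M_t)$. Observe $c_t$ and the next state, and recover $\omega_t$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

The last term of the objective rewards policies whose steady state is far from the present state, so the algorithm overshoots the leader. Lemma~\ref{lem:gram} ensures that the objective is still strongly convex. Each round thus takes one expected gradient and one convex quadratic minimization over an ellipsoid, in $Hd_u\dim(\omega)$ variables. The iterates $M_t$ depend on the costs but not on the realized noise.

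\paragraph{Upper Bound}
\begin{theorem}\label{thm:upper}
Under Assumptions~\ref{as:noise} and~\ref{as:cost}, Algorithm~\ref{alg} satisfies
\[\Reg\le\tau\,\frac{G^2+\beta^2D^2}{2\alpha}\,\log T+O(1).\]
\end{theorem}

\paragraph{Lower Bound}
\begin{theorem}\label{thm:lower}
Fix a stabilizable plant, a law of $w_t$ as in Assumption~\ref{as:noise}, numbers $\alpha,G>0$, and $\varepsilon\in(0,1)$. There are an exogenous signal satisfying Assumption~\ref{as:noise} and parameters $(\kappa,\gamma)$ with the following property. For every $T$ and every algorithm, some cost sequence satisfying Assumption~\ref{as:cost} with $\beta=0$ gives
\[\Reg\ge(1-\varepsilon)\,\tau\,\frac{G^2}{2\alpha}\,\log T-O(1).\]
The costs are uniformly bounded quadratic forms that are $(1-\varepsilon)\alpha$-strongly convex in $(z,\xi)$. If $\tA$ is diagonalizable, the bound holds against diagonal strongly stable controllers.
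\end{theorem}

The last two sentences place the hard instances inside the model of \cite{ahs}. The two theorems combine as follows.

\begin{corollary}
Fix a stabilizable plant, and let $\mathcal R_T$ be the minimax regret under Assumption~\ref{as:cost} with $\beta=0$. With suprema over exogenous signals and $(\kappa,\gamma)$,
\[\sup\,\liminf_{T\to\infty}\frac{\mathcal R_T}{\log T}=\sup\,\limsup_{T\to\infty}\frac{\mathcal R_T}{\log T}=\tau(A,B)\,\frac{G^2}{2\alpha}.\]
\end{corollary}

Assumption~\ref{as:cost} bounds gradients in mean square. Requiring a pointwise bound does not improve the best dimension-free coefficient. Note that a direct sum of copies of a plant has the same $\tau$ as the plant.

\begin{theorem}\label{thm:uniform}
For every stabilizable plant and $\alpha,G,\varepsilon>0$, the regret bound of Theorem~\ref{thm:lower} holds on a direct sum of finitely many copies of the plant, with a suitable signal and noise law, for costs equal to $\frac\alpha2\|(z,\xi)\|^2$ plus a convex $G$-Lipschitz function of $(z,\xi)$.
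\end{theorem}

The proof is in Appendix~\ref{app}.

\paragraph{Dependence on the Stability Margin}
Running any $K\in\K$ without noise from $(x,0)$ shows that $\|P\|\le2\kappa^6/\gamma$, so $\tau\le3\kappa^6/\gamma$. For $G=0$, Theorem~\ref{thm:upper} then gives
\[\Reg\le\frac{3\kappa^{12}\beta^2W^2}{\alpha\gamma^2}\log T+O(1).\]
The dependence on $W$ and $\gamma$ is optimal even without an exogenous signal.

\begin{theorem}\label{thm:scalar}
Let $0<\gamma\le1/4$ and $\kappa=1$. Consider the scalar plant $A=1-2\gamma$, $B=\gamma$, with $w_t$ uniform on $\{\pm W\}$. For every $T$ and every algorithm, there are quadratic forms with $\frac12\|z\|^2\le c_t(z)\le\frac32\|z\|^2$ such that
\[\Reg\ge c\,\frac{W^2}{\gamma^2}\log T-O(1),\]
where $c>0$ is an absolute constant. These costs satisfy Assumption~\ref{as:cost} with $\alpha=1$, $\beta=2$, $G=0$.
\end{theorem}

\section{Reduction to a Potential Bound}

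Define the potential
\[\Psi_t(M)=\sum_{s<t}\big(\ell_s-f_s(M)\big)-\frac{\alpha t_0}2\|M\|^2+\frac{\rho_t}2\,\E\|e_t-y_t(M)\|_P^2 .\]
The iterate $M_t$ maximizes $\Psi_t$ over $\M$.

\begin{lemma}\label{lem:red}
Algorithm~\ref{alg} satisfies $\Reg\le\max_{M\in\M}\Psi_{T+1}(M)+O(1)$.
\end{lemma}
\begin{proof}
Fix $K\in\K$. Following \cite{abhks}, set $M^{[i]}=([\KK\ \ 0]-K)A_K^{i-1}$ for $i\ge1$, so that $Lz_t^K=\sum_{i<t}M^{[i]}\omega_{t-i}$. Let $M$ consist of the first $H$ of these matrices. Dividing \eqref{eq:energy} for $z^K$ by $t$ and taking the limit gives $D_0^2+\|M\|^2\le D^2$. Hence $M\in\M$.

The error $r_t=z_t^K-z_t^0-n_t(M)$ satisfies $Sr_{t+1}=\tA Sr_t+BLr_t$, with $\|Sr_1\|=O(1)$ and $\|Lr_t\|=O((1-\gamma)^{\min(t,H)})$. As $\sum_k\|\tA^k\|<\infty$ and $T(1-\gamma)^H\le1$, the norms $\|r_t\|$, $t\le T$, have deterministic upper bounds with sum $O(1)$. Both $z_t^K$ and $z_t^0+n_t(M)$ are uniformly bounded, so Assumption~\ref{as:cost} gives
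\[J_T(K)=\sum_{t\le T}\E\,c_t(z_t^0+n_t(M),\xi_t)+O(1).\]

Let $\Delta_t=d_t-n_t(M)$. By convexity of $h_t$ and Lemma~\ref{lem:gram},
\[\E\big[c_t(z_t,\xi_t)-c_t(z_t^0+n_t(M),\xi_t)\big]\le\ell_t-f_t(M)+\alpha\,\E\ip{z_t^0}{\Delta_t}.\]
Since $Lz_t^0=0$, identity \eqref{eq:ric} gives $\ip{z_t^0}{\Delta_t}=\ip{x_t^0}{PS\Delta_t}-\ip{x^0_{t+1}-w_t}{PF\Delta_t}$. The noise $w_t$ is independent of $\Delta_t$, and $F\Delta_t=e_{t+1}-y_{t+1}(M)$. The sum therefore telescopes:
\begin{align*}
\alpha\sum_{t\le T}\E\ip{z_t^0}{\Delta_t}&=-\alpha\,\E\ip{x^0_{T+1}}{P(e_{T+1}-y_{T+1}(M))}\\
&\le\frac{\rho_{T+1}}2\E\|e_{T+1}-y_{T+1}(M)\|_P^2+\frac{\alpha^2}{2\rho_{T+1}}\E\|x_{T+1}^0\|_P^2 .
\end{align*}
By \eqref{eq:energy} and $\rho_{T+1}\ge\alpha T/\tau$, the last term is at most $\alpha\tau D_0^2/2$. Altogether,
\[J_T(\A)-J_T(K)\le\Psi_{T+1}(M)+\tfrac\alpha2(t_0D^2+\tau D_0^2)+O(1).\qedhere\]
\end{proof}

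\section{Analysis for the Upper Bound}

The next lemma is the core of the upper bound. The concavity of the potential cancels exactly the term that the Riccati identity produces.

\begin{lemma}\label{lem:pot}
Let $g_t=\alpha d_t+q_t$. For all $t\le T$ and $M\in\M$,
\[\Psi_{t+1}(M)\le\frac\tau{2\alpha}\sum_{s\le t}\frac{\E\|g_s\|^2}{s+\tau}.\]
\end{lemma}
\begin{proof}
The function $-\Psi_t$ is quadratic in $M$. Its second-order part is $\frac{\rho_t}2\big(\tau\|M\|^2-\E\|y_t(M)\|_P^2\big)$, which is at least $\frac{\rho_t}2\|M\|^2$ by Lemma~\ref{lem:gram}. Since $M_t$ maximizes $\Psi_t$ over a convex set,
\begin{equation}\label{eq:conc}
\Psi_t(M)\le\Psi_t(M_t)-\frac{\rho_t}2\|M-M_t\|^2\qquad(M\in\M).
\end{equation}
Also $e_1=0$ gives $\Psi_1(M_1)=0$.

Let $\Delta=d_t-n_t(M)$. Then $\ell_t-f_t(M)=\E[\ip{g_t}\Delta-\frac\alpha2\|\Delta\|^2]$. Using $\rho_{t+1}=\rho_t+\alpha/\tau$ and \eqref{eq:ric},
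\begin{align*}
\Psi_{t+1}(M)-\Psi_t(M)&=\E\Big[\ip{g_t}\Delta-\frac\alpha2\|\Delta\|^2+\frac{\rho_{t+1}}2\|F\Delta\|_P^2-\frac{\rho_t}2\|S\Delta\|_P^2\Big]\\
&=\E\Big[\ip{g_t}\Delta-\frac{\alpha+\rho_t}2\|\Delta\|^2+\frac\alpha{2\tau}\|F\Delta\|_P^2\Big]+\frac{\rho_t}2\E\|L\Delta\|_R^2 .
\end{align*}
Since $L\Delta=v_t(M_t-M)$, the last term equals $\frac{\rho_t}2\|M-M_t\|^2$ and cancels against \eqref{eq:conc}. Moreover $\|F\Delta\|_P^2\le(t_0-1)\|\Delta\|^2$. Thus
\[\Psi_{t+1}(M)-\Psi_t(M_t)\le\E\Big[\ip{g_t}\Delta-\frac{\alpha(t+\tau)}{2\tau}\|\Delta\|^2\Big]\le\frac{\tau\,\E\|g_t\|^2}{2\alpha(t+\tau)},\]
and the claim follows by induction.
\end{proof}

It remains to replace $g_t$ by $q_t$ without losing a constant factor.

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
We have $\sum_{s\le t}\ell_s\le\Psi_{t+1}(0)$ and $2\alpha\ell_s=\E\|g_s\|^2-\E\|q_s\|^2$. Lemma~\ref{lem:pot} at $M=0$ therefore gives
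\[\sum_{s\le t}\frac{s}{s+\tau}\,\E\|g_s\|^2\le\sum_{s\le t}\E\|q_s\|^2\qquad(t\le T).\]
Since $\E\|Lz_s\|_R^2=\|M_s\|^2\le D^2-D_0^2$, equation \eqref{eq:energy} gives $\sum_{s\le t}\E\|z_s\|^2\le tD^2$. By Assumption~\ref{as:cost}, the right side above is at most $t(G^2+\beta^2D^2)$. Now \eqref{eq:abel} yields
\[\sum_{s\le T}\frac{\E\|g_s\|^2}{s+\tau}\le(G^2+\beta^2D^2)(1+\log T).\]
Lemmas~\ref{lem:pot} and~\ref{lem:red} complete the proof.
\end{proof}

\section{Analysis for the Lower Bound}\label{sec:lower}

In each round the adversary tosses a coin. According to the outcome, it charges for the pair $z_t$ and also for the state $x_{t+1}$, to which the controller is already committed. The second charge is too large for one round, so it is collected in installments. The installments telescope along every trajectory, and so the controller gains nothing by foreseeing them.

\subsection{The Signal and the Installments}

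Fix a small $\delta>0$. The constants in $O(\delta)$ and $O(\sqrt{1-r})$ below depend only on the plant. Let the two columns of $V$ be the real and imaginary parts of a unit maximizer in \eqref{eq:tau}. For a $2\times2$ rotation $\Omega$,
\begin{equation}\label{eq:V}
FV=SV\Omega,\qquad\|V\|_{\rm F}^2=1,\qquad\|P^{1/2}SV\|_{\rm F}^2=\tau-1,\qquad\|R^{1/2}LV\|_{\rm F}^2=1,
\end{equation}
where the last equality follows from \eqref{eq:ric}.

Given an integer $p\ge3$ and $r\in(0,1)$, the signal $\xi=(\xi^1,\dots,\xi^p)$ consists of $p$ independent damped oscillators in $\reals^2$:
\[\xi^j_{t+1}=r\Omega\xi_t^j+w_t'^{\,j}.\]
The entries of $w'_t$ are uniform on $\{\pm\sqrt{1-r^2}\}$, independent of one another and of $w_t$. Thus $\xi_t$ has covariance $(1-r^{2(t-1)})I$. Define $U_p=0$, $Y_0=V$, and
\[U_k=P\tA^{k-1}SV\Omega^{-(k-1)},\qquad Y_k=S^\top U_k-rF^\top U_{k+1}\Omega\qquad(1\le k<p).\]
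Let $m_t^j$ be the noiseless trajectory of the plant from state zero with $Lm_t^j=LV\xi_t^j$. Put
\[a_t=\E\big[\ip{V\xi_t^j}{m_t^j}+\ip{PSV\xi_{t+1}^j}{Sm^j_{t+1}}\big],\]
which is bounded and does not depend on $j$.

\begin{lemma}\label{lem:par}
We can choose $p$, and then any $r$ close enough to one, so that $r$ exceeds the spectral radius of $\tA$,
\[\sum_{k=0}^{p-1}\|Y_k\|_{\rm F}^2\le(1+\delta)\tau,\qquad\text{and}\qquad a_t\ge(1-\delta)\tau\ \text{ for all large }t .\]
\end{lemma}
\begin{proof}
Let $Cx=(x,-\KK x)$. Multiplying \eqref{eq:ric} by $C$ gives $C=S^\top P-F^\top P\tA$ and $C^\top C=P-\tA^\top P\tA$. At $r=1$ we therefore have $Y_k=C\tA^{k-1}SV\Omega^{-(k-1)}$ for $1\le k\le p-2$. The squared norms of these matrices telescope to at most $\|P^{1/2}SV\|_{\rm F}^2=\tau-1$. Also $\|Y_0\|_{\rm F}=1$, and $Y_{p-1}=S^\top U_{p-1}\to0$ as $p\to\infty$. The first inequality follows by taking $p$ large and using continuity in $r$.

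Next, $L(m_t^j-V\xi_t^j)=0$, so $m_t^j-V\xi_t^j=C\psi_t$ for some $\psi_t$. By \eqref{eq:V},
\[\psi_1=0,\qquad\psi_{t+1}=\tA\psi_t+SV(\Omega\xi_t^j-\xi_{t+1}^j).\]
We always have $(1-r)\|\xi^j_t\|\le\sqrt{2(1-r^2)}$, and so $\|\Omega\xi_t^j-\xi^j_{t+1}\|\le2\sqrt{2(1-r^2)}$. It follows that
\begin{equation}\label{eq:track}
\|m_t^j-V\xi_t^j\|=O(\sqrt{1-r})
\end{equation}
for every realization. Hence $a_t\ge(1-r^{2(t-1)})\tau-O(\sqrt{1-r})$ by \eqref{eq:V}.
\end{proof}

\subsection{The Costs and the Comparators}

Draw independent biases $\theta_1,\dots,\theta_p$ as in Lemma~\ref{lem:coin}. Let $j(t)\in\{1,\dots,p\}$ be congruent to $t$ modulo $p$. In round $t$, toss a coin $b_t$ of mean $\theta_{j(t)}$. The biases and coins are independent of the noise. Put $\hat\theta_t=\E[\theta\mid b_{<t}]\in\reals^p$. Let $\nu_t=b_t-\hat\theta_{t,j(t)}$ for $1\le t\le T-p$, and $\nu_t=0$ otherwise. Define
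\[\Gamma(\theta)\xi=LV\sum_{j=1}^p\theta_j\xi^j,\qquad I_t(\xi)=\sum_{k=0}^{p-1}\nu_{t-k}Y_k\xi^{j(t-k)} .\]
With $\mu=\eta\tau/(\alpha p)$, and $\eta,\lambda>0$ to be chosen, the costs are
\begin{equation}\label{eq:cost}
c_t(z,\xi)=\frac\alpha2\|z\|^2+\big\langle z,\ \alpha\mu L^\top R\,\Gamma(\hat\theta_t)\xi+\eta I_t(\xi)\big\rangle+\frac\lambda2\|\xi\|^2 .
\end{equation}
The function $c_t$ depends only on $b_1,\dots,b_t$.

The oscillators appearing in $I_t$ are distinct. So for every outcome of the coins, the root mean square of $\nabla h_t$ over $\xi_t$ is at most
\[\alpha\mu\|L^\top RL\|\,\delta\sqrt p+\eta(1+\delta)^{3/2}\sqrt\tau\le(1+O(\delta))\,\eta\sqrt\tau .\]
We may thus take $\eta=(1-O(\delta))G/\sqrt\tau$, and Assumption~\ref{as:cost} holds with $\beta=0$. The bilinear term in \eqref{eq:cost} has norm at most some $\bar Y$ independent of $T$, $t$ and the coins. Taking $\lambda=\alpha+\bar Y^2/(\varepsilon\alpha)$ makes $c_t$ jointly $(1-\varepsilon)\alpha$-strongly convex.

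The comparator $K_\theta$ plays $u=-\KK x-\mu\Gamma(\theta)\xi$. Its closed-loop matrix is block triangular, with diagonal blocks $\tA$ and $A_0=rI_p\otimes\Omega$. These have disjoint spectra, so $XA_0-\tA X=-\mu B\Gamma(\theta)$ has a solution linear in $\theta$. The matrix $\left(\begin{smallmatrix}I&X\\0&I\end{smallmatrix}\right)$ conjugates the closed loop to $\mathrm{diag}(\tA,A_0)$. Hence all $K_\theta$ are $(\kappa,\gamma)$-strongly stable for one pair $(\kappa,\gamma)$, and diagonally so if $\tA$ is diagonalizable.

\subsection{Proof of Theorem~\ref{thm:lower}}

Expectations now include the biases and coins. Call a controller \emph{causal} if $u_t$ depends only on $b_{<t}$, $\omega_{<t}$ and independent internal randomness. Every online algorithm is causal. We may assume that its trajectory is square integrable, since otherwise its expected cost is infinite.

\begin{lemma}\label{lem:bill}
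The quantity $\E\sum_{t\le T}\ip{z_t}{I_t(\xi_t)}$ is zero for every causal controller. For $K_\theta$ it equals $-\mu\sum_{s}a_s\,\E[\nu_s\theta_{j(s)}]$.
\end{lemma}
\begin{proof}
Condition on the biases, the coins and the internal randomness. The vectors $w_t,w_t'$ are centered, and independent of each other and of $(z_t,\xi_t)$. So for $k\ge1$,
\[\E\ip{Y_k\xi_t^j}{z_t}=\E\ip{U_k\xi_t^j}{x_t}-\E\ip{U_{k+1}\xi^j_{t+1}}{x_{t+1}} .\]
Sum over $t=s+k$ for $1\le k<p$, and use $U_1=PSV$ and $U_p=0$. This gives
\[\E\sum_{t\le T}\ip{z_t}{I_t(\xi_t)}=\sum_{s\le T-p}\E\Big[\nu_s\Big(\ip{V\xi_s^{j(s)}}{z_s}+\ip{PSV\xi_{s+1}^{j(s)}}{x_{s+1}}\Big)\Big].\]
For a causal controller, the factor multiplying $\nu_s$ is determined by $b_{<s}$, the noise and the internal randomness. Given these, $\nu_s$ has mean zero.

For $K_\theta$ we have $z_s=z_s^0-\mu\sum_j\theta_jm_s^j$, where $z^0$ and the $m^j$ depend only on the noise. Since $\E\nu_s=0$ and $\E[\nu_s\theta_j]=0$ for $j\ne j(s)$, only the stated term remains.
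\end{proof}

Let $\bar\A$ be the causal controller whose trajectory $\bar z$ satisfies $L\bar z_t=-\mu\Gamma(\hat\theta_t)\xi_t$. This trajectory is uniformly bounded.

\begin{lemma}\label{lem:bayes}
Every causal controller $\A$ satisfies $\E J_T(\A)\ge\E J_T(\bar\A)-O(1)$.
\end{lemma}
\begin{proof}
Let $\Delta_t=z_t-\bar z_t$, so that $S\Delta_1=0$ and $S\Delta_{t+1}=F\Delta_t$. By strong convexity,
\[\E J_T(\A)-\E J_T(\bar\A)\ge\sum_{t\le T}\E\ip{\nabla c_t(\bar z_t,\xi_t)}{\Delta_t}+\frac\alpha2\E\|\Delta_T\|^2 .\]
By \eqref{eq:cost} and \eqref{eq:ric},
\[\nabla c_t(\bar z_t,\xi_t)=\alpha(I-L^\top RL)\bar z_t+\eta I_t(\xi_t)=\alpha(S^\top PS-F^\top PF)\bar z_t+\eta I_t(\xi_t).\]
The terms with $I_t$ contribute zero, by Lemma~\ref{lem:bill} applied to both controllers. Since $\E\ip{S\bar z_{t+1}}{PS\Delta_{t+1}}=\E\ip{F\bar z_t}{PF\Delta_t}$, the other terms telescope to $-\alpha\,\E\ip{F^\top PF\bar z_T}{\Delta_T}$. Adding $\frac\alpha2\E\|\Delta_T\|^2$ gives at least $-\frac\alpha2\E\|F^\top PF\bar z_T\|^2=-O(1)$.
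\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Apply \eqref{eq:energy} and complete the square. For each of the uniformly bounded trajectories of $\bar\A$ and $K_\theta$, the expected total cost equals
\[\frac\alpha2\sum_{t\le T}\E\|Lz_t+\mu\Gamma(\hat\theta_t)\xi_t\|_R^2+\eta\,\E\sum_{t\le T}\ip{z_t}{I_t(\xi_t)}+\mathcal C_T+O(1),\]
with the same number $\mathcal C_T$. For $\bar\A$ both sums vanish. For $K_\theta$, the $t$-th term of the first sum is at most $\mu^2\E\|\theta-\hat\theta_t\|^2$, by \eqref{eq:V}.

Let $\mathcal S=\sum_{i\le T/p}\sigma_i^2$. Each of the $p$ biases receives a new coin every $p$ rounds. By Lemmas~\ref{lem:coin} and~\ref{lem:par},
\[\sum_{t\le T}\E\|\theta-\hat\theta_t\|^2\le p^2\mathcal S+O(1),\qquad\sum_sa_s\,\E[\nu_s\theta_{j(s)}]\ge(1-\delta)\tau p\,\mathcal S-O(1).\]
Lemmas~\ref{lem:bill} and~\ref{lem:bayes} now give
\[\E\big[J_T(\A)-J_T(K_\theta)\big]\ge\Big((1-\delta)\eta\mu\tau p-\frac\alpha2\mu^2p^2\Big)\mathcal S-O(1)=(1-2\delta)\frac{\eta^2\tau^2}{2\alpha}\,\mathcal S-O(1).\]
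By Lemma~\ref{lem:coin} and the choice of $\eta$, this is at least $(1-O(\delta))\tau\frac{G^2}{2\alpha}\log T-O(1)$. Since $K_\theta\in\K$, the regret averaged over the coins is at least as large, and so is the regret for some fixed outcome of the coins. Take $\delta$ small enough.
\end{proof}

\section{Proof of the Lower Bound in the Scalar Case}

Without an exogenous signal, the adversary charges for the square of the state.

\begin{proof}[Proof of Theorem~\ref{thm:scalar}]
By homogeneity take $W=1$. Playing $u=0$ shows that $P\le1/(1-A^2)\le1/(3\gamma)$. Hence $0\le\KK\le1/3$ and $R\le13/12$. Let $\eta=1/40$, $\mu=\eta/400$ and $p=\lceil1/\gamma\rceil\le5/(4\gamma)$.

Use Lemma~\ref{lem:coin} with $\delta=1/2$, tossing one coin per block of $p$ rounds. Block $i$ starts at $t_i=(i-1)p+1$. For $t=t_i+k$ with $0\le k<p$, set
\begin{align*}
\bar c_t(z)&=R(Lz+\mu\hat\theta_ix)^2+Px^2-P(Fz)^2,\\
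c_t(z)&=\bar c_t(z)+\eta\nu_i\big[(p-k)x^2-(p-k-1)(Fz)^2\big].
\end{align*}
In an incomplete last block, set $c_t=\bar c_t$. By \eqref{eq:ric}, $|\bar c_t(z)-\|z\|^2|\le2\mu\|z\|^2$. The bracket equals
\[x^2+(p-k-1)\big((1-A^2)x^2-2ABxu-B^2u^2\big),\]
and its absolute value is at most $6\|z\|^2$ because $p-k-1\le1/\gamma$. Since $2\mu+9\eta<1/2$, the costs lie in the stated range.

Given the bias and the coins, $\E(Fz_t)^2=\E x_{t+1}^2-1$. So in expectation the brackets in block $i$ sum to $p\,x_{t_i}^2$ plus a constant. For an online algorithm, $x_{t_i}$ is fixed before $b_i$ is revealed, and these terms contribute zero after multiplication by $\nu_i$.

Let $\bar z$ be the trajectory with $L\bar z_t=-\mu\hat\theta_i\bar x_t$ in block $i$. It is uniformly bounded, and $\nabla\bar c_t(\bar z_t)=2(S^\top PS-F^\top PF)\bar z_t$. Each $\bar c_t$ is $1$-strongly convex, so the telescoping argument of Lemma~\ref{lem:bayes} gives
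\[\E J_T(\A)=\E\sum_t\bar c_t(z_t)\ge\E\sum_t\bar c_t(\bar z_t)-O(1)=PT-O(1).\]

The comparator $K_\theta=\KK+\mu\theta\in[-1,1]$ has closed-loop coefficient $a=A-\gamma K_\theta\in[1-3\gamma,1-\gamma]$. It is therefore $(1,\gamma)$-diagonal strongly stable. Its state has variance $X_t(\theta)=\sum_{k=0}^{t-2}a^{2k}\le1/\gamma$. Uniformly in $\theta$,
\[\lim_{t\to\infty}X_t'(\theta)=-\frac{2a\gamma\mu}{(1-a^2)^2}\le-\frac{\mu}{72\gamma}.\]
Thus, for all large $i$,
\[\E[\nu_iX_{t_i}(\theta)]=\E\big[(\theta-\hat\theta_i)\big(X_{t_i}(\theta)-X_{t_i}(\hat\theta_i)\big)\big]\le-\frac{\mu\sigma_i^2}{100\gamma}.\]
Summing over the blocks,
\[\E J_T(K_\theta)\le PT+\frac p\gamma\Big(R\mu^2-\frac{\eta\mu}{100}\Big)\sum_{i\le T/p}\sigma_i^2+O(1)\le PT-\frac{2\mu^2}{\gamma^2}\sum_{i\le T/p}\sigma_i^2+O(1).\]
Lemma~\ref{lem:coin} and a choice of the coins give the theorem with $c=\mu^2$.
\end{proof}

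\section{Conclusion}

The $O(\log^7T)$ bound of \cite{ahs} improves to $\tau\frac{G^2}{2\alpha}\log T+O(1)$, and for no plant can this coefficient be reduced uniformly over exogenous signals. For one fixed signal, or for none, the best coefficient may be smaller, and we do not determine it. We also leave open the exact constant when $\beta>0$, and the analogue of $\tau$ under adversarial noise.

\appendix
\section*{Appendix}
\section{Proof of Theorem~\ref{thm:uniform}}\label{app}

We run $N$ copies of the construction in Section~\ref{sec:lower} with the same coins, so that the norm of the gradient concentrates. We then cut off the signal in a way that keeps the telescoping exact.

\paragraph{Copies.} Arrange the copies as columns, so that $z\in\reals^{(d_x+d_u)\times N}$ and $\xi\in\reals^{2p\times N}$, with Frobenius inner products and norms. Let the entries of $w'_t$ be $\pm\sqrt{(1-r^2)/N}$. Then
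\[\E\,\xi_t\xi_t^\top=(1-r^{2(t-1)})I,\qquad\|\xi_t\|\le\varrho:=\frac{\sqrt{2p(1-r^2)}}{1-r},\]
and \eqref{eq:track} holds with a constant independent of $N$. Use $\alpha'=(1+\delta)\alpha$ in place of $\alpha$ in \eqref{eq:cost} and in the definition of $\mu$. Fix $p$ as in Lemma~\ref{lem:par}.

\paragraph{Cutoff.} Let $\chi_0:\reals\to[0,1]$ be smooth, equal to one on $[0,\delta^2/2]$ and zero on $[\delta^2,\infty)$. Define
\[\chi(\xi)=\chi_0(\|\xi\xi^\top-I\|^2),\qquad\phi(\xi)=\chi(\xi)\,\xi,\qquad\phi_+(\xi)=\E\,\phi(A_0\xi+w_t').\]
The map $\phi$ is smooth, commutes with multiplication by $I_p\otimes\Omega$, and satisfies $\phi\phi^\top\preceq(1+\delta)I$. Its Lipschitz constant is bounded in terms of $p$ and $\delta$. Hence $\|\phi_+(\xi)-A_0\phi(\xi)\|=O_{p,\delta}(\sqrt{1-r})$ whenever $\|\xi\|\le2\varrho$.

In the definition of $I_t$, replace $Y_0\xi^j$ by $V\phi^j(\xi)$, and replace $Y_k\xi^j$ for $k\ge1$ by
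\[S^\top U_k\phi^j(\xi)-F^\top U_{k+1}\phi_+^j(\xi),\]
where the superscript selects the $j$-th pair of rows. Up to an error $O_{p,\delta}(\sqrt{1-r})$, the new $I_t(\xi)$ equals $\sum_k\nu_{t-k}Y_k\phi^{j(t-k)}(\xi)$. This sum has norm at most $(1+\delta)^2\sqrt\tau$, because $\phi\phi^\top\preceq(1+\delta)I$. For $r$ close enough to one, we therefore have $\|I_t(\xi)\|\le(1+O(\delta))\sqrt\tau$ for all $N$ and all $\|\xi\|\le2\varrho$.

By the definition of $\phi_+$, the telescoping in Lemma~\ref{lem:bill} is still exact. That lemma now holds with
\begin{align*}
a_t&=\E\big[\ip{V\phi^j(\xi_t)}{m_t^j}+\ip{PSV\phi^j(\xi_{t+1})}{Sm^j_{t+1}}\big]\\
&\ge(1-\delta)\big(\E\chi(\xi_t)+(\tau-1)\E\chi(\xi_{t+1})\big)-O(\sqrt{1-r}).
\end{align*}
The inequality uses \eqref{eq:track} and the fact that $\xi\xi^\top\succeq(1-\delta)I$ on the support of $\chi$. Fix $r$ so that the error term is also at most $\delta$. The matrix $\xi_t\xi_t^\top$ is an average of $N$ i.i.d.\ matrices bounded in terms of $p$ and $r$. By Chebyshev's inequality, we can fix $N$ so that $\E\chi(\xi_t)\ge1-\delta$ for all large $t$. Then $a_t\ge(1-O(\delta))\tau$ for all large $t$.

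\paragraph{Convex extension.} Let $\mathcal D=\{\|z\|\le G/\alpha,\ \|\xi\|\le2\varrho\}$. Draw the biases from the prior of Lemma~\ref{lem:coin} with a width $\delta'\le\delta$, and let the entries of $w_t$ be independent small random signs. If $\delta'$ and this noise are small enough, then the trajectories of $\bar\A$ and of all $K_\theta$ stay in the interior of $\mathcal D$, and $\|\alpha'\mu L^\top R\,\Gamma(\hat\theta_t)\xi\|\le\delta G$ on $\mathcal D$.

Consider $\tilde h_t=c_t-\frac\alpha2\|z\|^2$. Its Hessian in $z$ is $\delta\alpha I$. Apart from the term $\frac\lambda2\|\xi\|^2$, its second derivatives are bounded on $\mathcal D$, uniformly in $T$, $t$ and the coins. So $\tilde h_t$ is jointly convex on $\mathcal D$ for large $\lambda$.

On $\mathcal D$, its gradient in $z$ has norm at most $2\delta G+(1+O(\delta))\eta\sqrt\tau$. This is at most $(1-\delta)G$ for a suitable $\eta=(1-O(\delta))G/\sqrt\tau$, which can be fixed at the outset. Now change units, multiplying the exogenous state by a large constant, so that the gradient of $\tilde h_t$ in that variable has norm at most $\delta G$ on $\mathcal D$.

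The supremum of the tangent planes of $\tilde h_t$ at points of $\mathcal D$ is convex, $G$-Lipschitz, and equal to $\tilde h_t$ on $\mathcal D$. The final cost is this function plus $\frac\alpha2\|(z,\xi)\|^2$.

\paragraph{Regret.} On $\mathcal D$, the final cost differs from $c_t$ by a function of $\xi$ alone, which does not affect regret. The proof of Lemma~\ref{lem:bayes} uses only strong convexity in $z$ and the values and gradients along $\bar z$, so it still applies. The rest of the proof of Theorem~\ref{thm:lower} evaluates costs only along the trajectories of $\bar\A$ and $K_\theta$, which lie in $\mathcal D$. Choosing $(\kappa,\gamma)$ as before, we obtain regret at least $(1-O(\delta))\tau\frac{G^2}{2\alpha'}\log T-O(1)$. Taking $\delta$ small completes the proof. \qed

\end{document}
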